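# RidgeMark: How Context Length Sets the Quality-Detectability Trade-off of the GaussMark Detector

Claude

*Autonomous unpublished manuscript*

## Abstract

MarkTune fine-tunes a language model to increase the GaussMark statistic, the alignment between a secret Gaussian key and the normalized log-likelihood gradient of the text. The normalization couples all tokens, so we ask how much of its own output a watermarked model must remember. We answer this in a Gaussian linear-softmax model, and for finite-vocabulary, finite-context models in the long-text limit.

Let $F$ be the Fisher matrix of the watermarked weights, and suppose the generator sees a $1/B$ fraction of the text. Reliably reaching squared $z$-score $\operatorname{tr}[tF(I+tF)^{-1}]$ costs $\frac B2\log\det(I+tF/B)$ nats of KL divergence from the base model. This holds up to constants for every spectrum. When no eigendirection dominates, it holds asymptotically within a factor of two, and it is asymptotically exact for full context, short context, and independently generated passages.

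For eigenvalues $i^{-a}$ with $a>1$, GaussMark cannot reach a small false-positive level $\alpha$ at any noise strength. Short-context generators pay $\Theta(\log^a(1/\alpha))$, and full-context generators pay about $a\log(1/\alpha)$. The short-context optimum is attained by a closed-form weight edit.

## 1 Introduction

A language model watermark lets the holder of a secret key test whether a text came from a given model. Inference-time schemes act on the decoder [3]. Model-embedded schemes act on the weights, so they remain available when users control decoding.

GaussMark [2] adds a Gaussian key $\xi$ to one block of weights. Its detector computes the gradient $G$ of the base model's log-likelihood and thresholds $\langle\xi,G\rangle/\|G\|$. MarkTune [1] uses this statistic as a fine-tuning reward and regularizes toward a high-quality anchor distribution.

The power theorem for MarkTune omits the denominator $\|G\|$ from the reward. The optimal policy is then GaussMark applied to the anchor. With the denominator, the reward is no longer a sum over tokens, and a model can profit from choosing later tokens whose gradients cancel earlier ones. This leads to our question:

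*How much of its own output must a model remember in order to carry this watermark cheaply, and what can fine-tuning achieve when it remembers little?*

**Our contribution.** We characterize the least KL cost of detection in terms of the context length and the Fisher spectrum.

- *Methodology.* RidgeMark takes one proximal step from the noised anchor toward the base model. When context permits, it also suppresses gradient fluctuations within each passage (Section 3).
- *Optimality.* We prove a dimension-free lower bound for every generator with a given context length, whatever its architecture or training (Theorem 4.1). It matches RidgeMark (Theorem 4.2).
- *Finite vocabularies.* Both bounds carry over to smooth finite-context language models on long texts (Theorem 4.4).

For eigenvalues $i^{-a}$ with $a>1$, power $1-\beta$ and text length $T$, the results are as follows.

| Generator | Least cost as $\alpha\to0$ |
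|---|---|
| GaussMark, any noise strength | Unattainable |
| Context $T/B$, with $B\ge\log^a(1/\alpha)$ | $\Theta(\log^a(1/\alpha))$ |
| Context $T/B$, with $B\le\log^a(1/\alpha)$ | $\Theta(B^{1-1/a}\log(1/\alpha))$ |
| Full context | $(1-\beta+o(1))\,a\log(1/\alpha)$ |

### 1.1 Related Work

The closest results are the power guarantees of Block et al. [2] and of Zhao et al. [1, Appendix B]. They give sufficient conditions for adding a multiple of the key. Those in [1] use a strong-concavity constant, which in our model is the smallest Fisher eigenvalue. Zhao et al. also analyze the normalized reward to first order, and they note that GaussMark's distance from the optimal frontier is open. We determine that frontier for the detector used in both papers. The rank-reduced variant in [2] is an empirical precursor of spectrally filtering the key.

Huang et al. [4] and He et al. [5] derive fundamental limits with unrestricted generators. Cai et al. [6] study the KL trade-off for green-list watermarks. Gu et al. [7] find empirically that longer hash windows are harder to learn, which concerns learnability rather than the least possible distortion. Dao et al. [8] show that a common gradient direction shifts GaussMark's fixed-key false-positive rate. Such a direction also enters our cost formula.

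Normalized correlation is the classical hypercone detector. Merhav and Sabbag [9] and Comesaña et al. [10] show that additive embedding is suboptimal for it and that the embedder should cancel part of the host signal. We borrow this idea. Their embedders see an entire white Gaussian host and pay squared distortion, whereas ours generate text with limited context and pay KL divergence. The two spectral functions below are known in learning theory as effective dimension [11] and information gain [12].

## 2 Preliminaries

**Detection.** The key is $\xi\sim\mathcal N(0,I_d)$. For a text $y$, let $G=\nabla_{\theta_{\rm wm}}\log p_{\rm ref}(y)$ and
$$\psi=\langle\xi,G\rangle/\|G\|,$$
with $\psi=0$ if $G=0$. For $\alpha<1/2$, rejecting when $\psi\ge\tau=\Phi^{-1}(1-\alpha)$ has level $\alpha$ [2]. As $\alpha\to0$, we have $\tau^2\sim2\log(1/\alpha)$. We leave this detector unchanged.

**The Gaussian model.** Fix $F\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Under $p_\theta$, the tokens $y_1,\dots,y_T$ are independent with law $\mathcal N(F\theta/T,F/T)$. The reference is $p_0$. Thus
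$$G=\sum_i y_i,\qquad \mathrm{KL}(p_\theta\|p_{\theta'})=\tfrac12(\theta-\theta')^\top F(\theta-\theta').$$
This is a linear-softmax model satisfying the strong-concavity assumption of [1]. The anchor is $q=p_h$, and its mean gradient is $b=Fh$.

**Generators.** A *generator* assigns an arbitrary text distribution $\pi_\xi$ to each key. Its *cost* is $D=\mathbb E_\xi\,\mathrm{KL}(\pi_\xi\|q)$. Its *power* is $\Pr(\psi\ge\tau)$ over the key and the text.

Let $B$ divide $T$, and cut the text into $B$ consecutive *passages* of equal length. A generator has *context $T/B$* if each next-token distribution depends only on the key, the position, and the last $T/B$ tokens. It is *restarting* if the passages are independent given the key. Restarting generators have context $T/B$. For $B=1$, neither condition is a restriction.

**Spectral quantities.** For $t>0$, write $R=(I+tF)^{-1}$ and $M=tFR=I-R$. Define
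$$N(t)=\operatorname{tr}M,\qquad \ell(t)=\log\det(I+tF),\qquad L(t;n,\gamma)=n\,\ell(\gamma t/n)+t\,b^\top Rb.$$
The last quantity increases with $n$ and $\gamma$. We abbreviate
$$L_B=B\log\det(I+tF/B)+t\,b^\top Rb,\qquad L_\infty=t\operatorname{tr}F+t\,b^\top Rb .$$
Since $x/(1+x)\le\log(1+x)\le x$, we have $N(t)\le L_1\le L_B\le L_\infty$.

## 3 RidgeMark: Embedding for a Normalized Statistic

We first show that adding the key has a ceiling. The following result covers GaussMark ($h=0$) and the idealized MarkTune policy of [1]. All proofs are in Appendix A.

**Proposition 3.1.** *Let $r=(\operatorname{tr}F)^2/\operatorname{tr}F^2$. For all $\sigma,\tau>0$, the generator $p_{h+\sigma\xi}$ has power at most $3\big((r+2)/\tau^2\big)^{1/3}$.*

**Design motivation.** Noise along an eigenvector of $F$ contributes $\sigma\lambda_i$ to the mean numerator and $\sigma^2\lambda_i^2$ to the mean squared denominator. At large $\sigma$, the leading eigendirections therefore dominate the denominator. RidgeMark damps the mean gradient in those directions, which needs no memory. It also damps the gradient's fluctuations, which does need memory.

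> **Algorithm 1: RidgeMark**
>
> **Input:** key $\xi$, parameters $t,c>0$, and number of passages $B\le\infty$.
>
> 1. Set $\theta_\xi=(I+tF)^{-1}(h+c\xi)$.
> 2. If $B=\infty$, release $p_{\theta_\xi}$. We call this the *ridge edit*.
> 3. Otherwise, draw each passage independently from $p_{\theta_\xi}$ reweighted by $\exp(-\frac t2\|G_j-F\theta_\xi/B\|^2)$, where $G_j$ is that passage's gradient.

**Proposition 3.2.** *Let $t,\Delta>0$, $\varepsilon\in(0,1)$ and $B\le\infty$. There is a $c>0$ for which Algorithm 1 has cost $(L_B+\Delta)/2$. At every threshold with $\tau^2\le(1-\varepsilon)N(t)$, its power is at least*
$$1-\frac{48}{\varepsilon^2N(t)}-\frac{2\min(B,t\lambda_1)}{\varepsilon\Delta}.$$

**Remark 3.3.** The ridge edit is
$$\theta_\xi=\arg\min_\theta\ \tfrac12\|\theta-(h+c\xi)\|^2+t\,\mathrm{KL}(p_\theta\|p_{\rm ref}).$$
It starts from the idealized MarkTune solution and takes one proximal step toward the base model. No watermark reward is evaluated.

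## 4 Main Results

### 4.1 A Lower Bound for Every Generator

**Theorem 4.1.** *Let $t>0$, $\varepsilon\in(0,1)$ and $\tau^2\ge(1+\varepsilon)N(t)$. A generator with power at least $1-\beta$ satisfies*
$$2D\ \ge\ \Big(1-\beta-\frac{10}{\varepsilon^2N(t)}\Big)L(t;n,\gamma)-2n\log\frac{16}{\varepsilon}$$
*in each of the following cases:*

1. *It is restarting, $\gamma=1$, and $n\in[1,B]$.*
2. *It has context $T/B$, $\gamma=1-1/m$ for an integer $m\ge2$, and $n\in[1,B/m]$.*

Conditioning on every $m$-th passage makes the remaining stretches of text independent. The entropy power inequality then forces a generator that reshapes the total gradient to pay for this in every stretch. A shift of the mean is paid for only once.

### 4.2 The Optimal Trade-off

Let $\mathsf C_B(\tau)$ be the infimum of the cost over generators with context $T/B$ and power at least $1-\beta$.

**Theorem 4.2.** *Fix $\beta,\varepsilon\in(0,1)$. Let $d,T,B,F,h,t$ vary arbitrarily with $N(t)\to\infty$, and put $\tau_\pm^2=(1\pm\varepsilon)N(t)$.*

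*(a) We have $\mathsf C_B(\tau_-)=O(L_B)$ and $\mathsf C_B(\tau_+)=\Omega(L_B)$, with constants depending only on $\beta$ and $\varepsilon$.*

*For the remaining parts, assume that $B=o(N(t))$ or $\lambda_1=o(\operatorname{tr}F)$. Write $P_B=\frac{1-\beta}2L_B$.*

*(b) Some restarting generator has power at least $1-\beta$ at $\tau_-$ and cost at most $(1+o(1))P_B$. Every restarting generator with that power at $\tau_+$ costs at least $(1-o(1))P_B$.*

*(c) We have $\mathsf C_B(\tau_+)\ge(\frac12-o(1))P_B$.*

*(d) If $B/(1+t\lambda_1)\to\infty$, then $\mathsf C_B(\tau_+)\ge(1-o(1))P_\infty$. The ridge edit, applied for a $1-\beta+o(1)$ fraction of keys, has power at least $1-\beta$ at $\tau_-$ and cost at most $(1+o(1))P_\infty$.*

Taking $B=1$ in (b) gives the frontier over all text distributions. The anchor enters only through $t\,b^\top Rb$, which lies between $0$ and $2\,\mathrm{KL}(q\|p_{\rm ref})$. An external anchor may be a better model, but to leading order it is never cheaper to watermark than the reference.

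**Corollary 4.3.** *Let $h=0$ and $\lambda_i=i^{-a}$ for a fixed $a>1$. Fix $\beta\in(0,1)$, and let $\tau\to\infty$ with $d/\tau^2\to\infty$. GaussMark's power tends to zero uniformly in $\sigma$. Uniformly in $B$,*
$$\mathsf C_B(\tau)=\Theta\big(\min\{B^{1-1/a}\tau^2,\ \tau^{2a}\}\big),\qquad\text{and}\qquad \mathsf C_1(\tau)\sim(1-\beta)\,a\,\tau^2/2.$$

### 4.3 Finite-Vocabulary Language Models

Consider a finite vocabulary and a fixed prompt. Assume that the next-token probabilities depend only on the last $k$ tokens, are positive, and are twice continuously differentiable in the weights.

Let $g$ be the per-token score of the watermarked block, and let $F=\mathbb E[gg^\top]\neq0$ under the stationary reference chain. Every value of $g$ lies in the range of $F$, and we work in this range.

The anchor has weights $\theta_{\rm ref}+\bar h/\sqrt T$, where $\bar h$ may involve all weights. Set
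$$b=\mathbb E\big[g\,\langle\bar h,\nabla_\theta\log p_{\rm ref}\rangle\big],\qquad h=F^{-1}b,$$
where the gradient is again per token. Adding the key now means adding $\sigma\xi/\sqrt T$ to the anchor's watermarked block. The ridge edit adds $(\theta_\xi-h)/\sqrt T$.

**Theorem 4.4.** *Fix this model and all other parameters, and let $T\to\infty$. The following hold up to additive $o(1)$ errors.*

1. *The power bound of Proposition 3.1.*
2. *The cost and power in Proposition 3.2. They are attained with context $T/B$ when $B<\infty$. When $B=\infty$, they are attained by applying the ridge edit for all but a vanishing fraction of keys.*
3. *Theorem 4.1 in case 2, and in case 1 with $B=1$.*

Every fine-tuning of this architecture still has context $k$. It therefore obeys the lower bound for every $n\ge1$ and $\gamma<1$. Hence, in the sense of Theorem 4.2(d), fine-tuning all weights cannot beat the ridge edit on long texts.

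The case $k=0$ also applies to models with full attention. Treat each prompt-response pair of bounded length as one symbol, and let the detector sum gradients over many independent pairs. The lower bound then covers every response policy.

## 5 Conclusion

For the GaussMark detector, the attainable squared $z$-score is an effective dimension of the Fisher matrix, and its cost is a log-determinant that depends on context length. Two mechanisms improve on adding the key. Filtering the mean gradient needs only a closed-form weight edit. Cancelling fluctuations needs the model to remember its output. With a power-law spectrum, each gives an unbounded improvement as the false-positive level decreases.

## A Theorems and Proofs

Write $N=N(t)$ and $Q[x]=x^\top Qx$. Inside a divergence, a random variable stands for its law. We use the following standard facts.

- **Data processing.** For every event $E$, $\mathrm{KL}(\pi\|q)\ge\pi(E)\log(1/q(E))-\log2$.
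- **Variational inequality** [14]. For $f\ge0$, $\mathrm{KL}(\nu\|q)+\mathbb E_\nu f\ge-\log\mathbb E_qe^{-f}$.
- **Lower semicontinuity** [14]. KL divergence is jointly lower semicontinuous under weak convergence.
- **Shannon–Stam inequality** [13]. For independent centered vectors $Y_j$ and weights $w_j\ge0$ summing to one,
$$\mathrm{KL}\Big(\sum_j\sqrt{w_j}Y_j\,\Big\|\,\mathcal N(0,I)\Big)\le\sum_jw_j\,\mathrm{KL}(Y_j\|\mathcal N(0,I)).$$

**Lemma A.1.** *Let $G=\mu+A\xi+W$, where $A$ is symmetric and $W$ is a nondegenerate centered Gaussian independent of $\xi$. Put $v=\mathbb E\|G\|^2$. Then $\mathbb E\langle\xi,G\rangle=\operatorname{tr}A$, and for $\rho>0$,*
$$\operatorname{Var}\langle\xi,G\rangle\le2v,\qquad \operatorname{Var}\|G\|^2\le4v\|\operatorname{Cov}G\|_{\rm op},\qquad \Pr(\|G\|^2\le\rho v)\le\sqrt{e\rho}.$$

*Proof.* The terms $\langle\xi,\mu+W\rangle$ and $A[\xi]$ are uncorrelated. Their means are $0$ and $\operatorname{tr}A$. Their variances are $\mathbb E\|\mu+W\|^2$ and $2\operatorname{tr}A^2$, which sum to at most $2v$.

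In an eigenbasis of $\operatorname{Cov}G$, the coordinates are independent with laws $\mathcal N(\mu_i,v_i)$. The second bound follows from $\operatorname{Var}\|G\|^2=\sum_i(2v_i^2+4v_i\mu_i^2)$.

Finally, $e^{-x}\le1/(1+x)$ gives, for $u>0$,
$$\mathbb Ee^{-u\|G\|^2/2}=\prod_i\frac{e^{-u\mu_i^2/(2(1+uv_i))}}{\sqrt{1+uv_i}}\le\prod_i(1+uv_i+u\mu_i^2)^{-1/2}\le(1+uv)^{-1/2}.$$
Apply Markov's inequality with $u=1/(\rho v)$. ∎

### A.1 Proof of Proposition 3.1

Apply Lemma A.1 with $A=\sigma F$. Since $v\ge\sigma^2\operatorname{tr}F^2$, we have $\mathbb E\langle\xi,G\rangle^2\le(r+2)v$. Splitting on the event $\|G\|^2\le\rho v$ gives
$$\Pr(\psi\ge\tau)\le\sqrt{e\rho}+\frac{r+2}{\rho\tau^2}.$$
Take $\rho=((r+2)/\tau^2)^{2/3}$. ∎

### A.2 Proof of Proposition 3.2

*Step 1: the cost.* Put $\Sigma=F(I+tF/B)^{-1}$. After reweighting, $G_j\sim\mathcal N(F\theta_\xi/B,\Sigma/B)$. Therefore
$$G=Rb+cFR\xi+W,\qquad W\sim\mathcal N(0,\Sigma)\text{ independent of }\xi.$$
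The density of a passage relative to $q$ depends only on $G_j$. The Gaussian KL formula gives
$$2\,\mathrm{KL}(\pi_\xi\|q)=F[\theta_\xi-h]+B\ell(t/B)-t\operatorname{tr}\Sigma.$$
For $B=\infty$, read $\Sigma=F$ and $B\ell(t/B)=t\operatorname{tr}F$.

Completing the square around $Rh$ yields
$$F[\theta_\xi-h]+t\|F\theta_\xi\|^2=c^2\xi^\top FR\xi+t\,b^\top Rb.$$
Set $x=c\sqrt{N/t}$. Averaging over the key gives
$$2D+t\,\mathbb E\|G\|^2=L_B+x^2.\tag{1}$$
At $c=0$, this shows $2D<L_B$. The cost is continuous and unbounded in $c$, so we can choose $c>0$ with $2D=L_B+\Delta$.

*Step 2: the power.* Let $\tilde G=\sqrt t\,G/x$ and $s_0=\min(B,t\lambda_1)$. By (1) and Lemma A.1,
$$\mathbb E\|\tilde G\|^2=1-\Delta/x^2,\qquad \mathbb E\langle\xi,\tilde G\rangle=\sqrt N,\qquad \operatorname{Var}\langle\xi,\tilde G\rangle\le2.$$
Also, $\operatorname{Cov}\tilde G=M^2/N+t\Sigma/x^2$ has norm at most $1/N+s_0/x^2$. Chebyshev's inequality gives
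$$\Pr\big(\langle\xi,\tilde G\rangle<(1-\varepsilon/4)\sqrt N\big)\le\frac{32}{\varepsilon^2N}$$
and
$$\Pr\big(\|\tilde G\|^2>1+\varepsilon/2\big)\le\frac{4(1/N+s_0/x^2)}{(\varepsilon/2+\Delta/x^2)^2}\le\frac{16}{\varepsilon^2N}+\frac{2s_0}{\varepsilon\Delta}.$$
The last step uses that the denominator is at least both $\varepsilon^2/4$ and $2\varepsilon\Delta/x^2$. Outside these two events, $\psi>0$ and
$$\psi^2\ge\frac{(1-\varepsilon/4)^2}{1+\varepsilon/2}\,N\ge(1-\varepsilon)N.\qquad∎$$

### A.3 Proof of Theorem 4.1

*Step 1: independent stretches.* We choose disjoint intervals $I_j$ of lengths $\gamma_jT$, and let $Z$ denote the tokens outside them.

In case 1, the intervals are the passages and $Z$ is empty. In case 2, $Z$ consists of passages $m,2m,\dots$, and the intervals are the remaining maximal stretches. No next-token factor involves two different intervals. In both cases, the intervals are therefore independent given $Z$, under $\pi_\xi$ as well as under $q$.

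We have $\sum_j\gamma_j\ge\gamma$ and $\max_j\gamma_j\le\frac1n\sum_j\gamma_j$. In case 2, the latter follows from $\gamma_j\le(m-1)/B$ and $n\le B/m$. Since $L(t;n,\gamma)$ increases with $\gamma$, we may redefine $\gamma=\sum_j\gamma_j$.

Put $x_0=F^{1/2}h$ and write
$$F^{-1/2}G=x_0+U+\sum_jX_j.$$
Here $U$ and $X_j$ are the whitened token sums over $Z$ and $I_j$, centered under $q$. Under $q$, they are independent with laws $\mathcal N(0,(1-\gamma)I)$ and $\mathcal N(0,\gamma_jI)$.

*Step 2: a quadratic form for the test.* Fix a key with $\eta:=1-M[\xi]/\tau^2>0$, and set
$$H=tF^{1/2}(I-\xi\xi^\top/\tau^2)F^{1/2}.$$
The event $E=\{\psi\ge\tau\}$ implies $H[F^{-1/2}G]\le0$.

For $u\in[0,1]$, the matrix $I+uH$ is a rank-one perturbation of $I+utF$, and
$$\frac{\det(I+uH)}{\det(I+utF)}=1-\frac{\xi^\top utF(I+utF)^{-1}\xi}{\tau^2}\in[\eta,1].\tag{2}$$
In particular, $I+uH\succ0$. Define $\Lambda(u)=\log\det(I+uH)$ and $H_u=H(I+uH)^{-1}$.

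Let $u,v\ge0$ with $u+v\le1$, and let $W\sim\mathcal N(0,vI)$. Diagonalizing $H$ and completing squares gives, for all vectors $x,z$,
$$-2\log\mathbb Ee^{-H_u[x+W]/2}=\Lambda(u+v)-\Lambda(u)+H_{u+v}[x],\tag{3}$$
$$\|z\|^2/v+H_u[x+z]\ge H_{u+v}[x]\qquad(v>0).\tag{4}$$
Define $\Gamma(x)=\frac12\max\{0,\ n\Lambda(\gamma/n)+H_\gamma[x]\}$.

*Step 3: the cost of independent summands.* We claim that for arbitrary independent $X_j$ and every vector $x$,
$$\mathcal K:=\sum_j\mathrm{KL}(X_j\|\mathcal N(0,\gamma_jI))\ \ge\ p\,\Gamma(x)-n\log2,\tag{5}$$
where $V=\sum_jX_j$ and $p=\Pr(H[x+V]\le0)$.

We may assume $\mathcal K<\infty$, so second moments exist. Let $\mu_j=\mathbb EX_j$ and $\mu=\sum_j\mu_j$. Then
$$\begin{aligned}\mathcal K&=\sum_j\Big(\frac{\|\mu_j\|^2}{2\gamma_j}+\mathrm{KL}(X_j\|\mathcal N(\mu_j,\gamma_jI))\Big)\\&\ge\frac{\|\mu\|^2}{2\gamma}+n\,\mathrm{KL}(V\|\mathcal N(\mu,\gamma I)).\end{aligned}$$
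This uses Cauchy–Schwarz, and Shannon–Stam with weights $\gamma_j/\gamma\le1/n$.

Put $z=(1-1/n)\mu$ and $v=\gamma(1-1/n)$. Moving the Gaussian mean from $\mu$ to $z$ increases the last divergence by $\|\mu\|^2/(2\gamma n^2)$. The bound thus becomes
$$\mathcal K\ge\frac{\|z\|^2}{2v}+n\,\mathrm{KL}(V\|\mathcal N(z,\gamma I)).$$
When $n=1$, we have $z=0$ and the first term is omitted.

Let $A=\Pr(H[x+z+W]\le0)$, where $W\sim\mathcal N(0,\gamma I)$. Then $A\le\mathbb Ee^{-H[x+z+W]/(2n)}$. Rescaling by $\sqrt n$ and applying (3) with $u=0$ gives
$$2n\log(1/A)\ge n\Lambda(\gamma/n)+H_{\gamma/n}[x+z].$$
Data processing and (4) now yield
$$\mathcal K+n\log2\ge p\Big(\frac{\|z\|^2}{2v}+n\log\frac1A\Big)\ge\frac p2\big(n\Lambda(\gamma/n)+H_\gamma[x]\big).$$
Together with $\mathcal K\ge0$, this proves (5).

*Step 4: integrating over $Z$.* Let $p_\xi=\pi_\xi(E)$. We may assume $p_\xi>0$, since (7) below is otherwise trivial. Let $\nu$ be the law of $Z$ given $E$.

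The chain rule, data processing, and (5) applied conditionally on $Z$ give
$$\mathrm{KL}(\pi_\xi\|q)\ge\mathrm{KL}(\pi_Z\|q_Z)+p_\xi\,\mathbb E_\nu\Gamma(x_0+U)-n\log2.$$
The average divergence from $q_Z$ of the law of $Z$ given $\mathbf 1_E$ equals $\mathrm{KL}(\pi_Z\|q_Z)+I(Z;\mathbf 1_E)$. Hence
$$\mathrm{KL}(\pi_Z\|q_Z)\ge p_\xi\,\mathrm{KL}(\nu\|q_Z)-\log2.$$
By the variational inequality,
$$\mathrm{KL}(\pi_\xi\|q)\ge-p_\xi\log\mathbb E_qe^{-\Gamma(x_0+U)}-(n+1)\log2.\tag{6}$$

Equations (3) and (2) give
$$\begin{aligned}-2\log\mathbb E_qe^{-\Gamma(x_0+U)}&\ge n\Lambda(\gamma/n)+\Lambda(1)-\Lambda(\gamma)+H_1[x_0]\\&\ge n\ell(\gamma t/n)+(n+1)\log\eta+H_1[x_0].\end{aligned}$$
Applying the Sherman–Morrison formula to $H_1=I-(I+H)^{-1}$ gives
$$H_1[x_0]=t\,b^\top Rb-\frac{t\langle\xi,Rb\rangle^2}{\eta\tau^2}.$$
Consequently,
$$2\,\mathrm{KL}(\pi_\xi\|q)\ge p_\xi L(t;n,\gamma)-\frac{t\langle\xi,Rb\rangle^2}{\eta\tau^2}-(n+1)\log\frac4\eta.\tag{7}$$

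*Step 5: averaging over keys.* Call a key good if $M[\xi]\le(1+\varepsilon/2)N$. Since $\operatorname{Var}M[\xi]=2\operatorname{tr}M^2\le2N$, bad keys have probability at most $8/(\varepsilon^2N)$.

Good keys satisfy $\eta\ge\varepsilon/4$ and $\eta\tau^2\ge\varepsilon N/2$. Moreover,
$$\mathbb E\,t\langle\xi,Rb\rangle^2=t\|Rb\|^2\le L(t;n,\gamma).$$
Integrate (7) over good keys, bound the cost of bad keys below by zero, and use $n+1\le2n$. ∎

### A.4 Proof of Theorem 4.2

Suppose $B\ge2$ and $n\in[2,B]$. Apply case 2 of Theorem 4.1 with $m=2$ and with $n/2$ in place of $n$. Since $L(t;n/2,1/2)\ge L_n/2$,
$$4\,\mathsf C_B(\tau_+)\ge(1-\beta-o(1))L_n-2n\log(16/\varepsilon).\tag{8}$$
For $B=1$, the lower bounds in (a)–(c) follow directly from case 1.

Concavity of the logarithm also gives
$$L_B\ge\frac{\operatorname{tr}F}{\lambda_1}\,B\log\Big(1+\frac{t\lambda_1}B\Big)\ge\frac{\operatorname{tr}F}{\lambda_1}\min(B,t\lambda_1)\log2.\tag{9}$$

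*Part (a).* For the upper bound, use (9) and Proposition 3.2 with $\Delta=4L_B/(\varepsilon\beta\log2)$.

For the lower bound, put $K=8\log(16/\varepsilon)/(1-\beta)$. Take the largest $n\in[2,B]$ with $\ell(t/n)\ge K$. It eventually exists because $\ell(t/2)\ge N/2$. Then $L_n\ge nK$, so (8) gives $\mathsf C_B(\tau_+)=\Omega(L_n)$.

If $n=B$, we are done. Otherwise $\ell(t/n)=K$, which implies $t\operatorname{tr}F\le ne^K$. Hence $L_n\ge Ke^{-K}L_\infty\ge Ke^{-K}L_B$.

*Parts (b) and (c).* Let $s=\min(B,1+t\lambda_1)$. By (9) and $L_B\ge N$, either hypothesis implies $s=o(L_B)$.

Proposition 3.2 with $\Delta=\sqrt{sL_B}$ gives cost $(1+o(1))L_B/2$ and power at least $1-\delta$, where $\delta\to0$. Replace the generator by $q$ on the most expensive $\beta-\delta$ fraction of keys. The power remains at least $1-\beta$, and the cost is multiplied by at most $1-\beta+\delta$.

For the lower bounds, take $K=\sqrt{L_B/s}\to\infty$ and $n=\min(B,Ks)$. Then $n=o(L_B)$. If $n<B$, then $s=1+t\lambda_1$, so every $t\lambda_i/n$ is at most $1/K$. The inequality $\log(1+x)\ge x(1-x)$ then gives $L_n\ge(1-1/K)L_\infty$.

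Thus $L_n\ge(1-o(1))L_B$ in either case. Case 1 of Theorem 4.1 proves (b), and (8) proves (c).

*Part (d).* Now $s=1+t\lambda_1$ eventually. Choose integers $m\to\infty$ slowly enough that $m^2s\le B$ and $ms=o(L_\infty)$. Apply case 2 of Theorem 4.1 with $n=ms$, noting that
$$L(t;ms,1-1/m)\ge(1-1/m)^2L_\infty.$$
For the upper bound, repeat the argument for (b) with the ridge edit and $\Delta=\sqrt{sL_\infty}$. ∎

### A.5 Proof of Corollary 4.3

We have $r\le(\sum_{i\ge1}i^{-a})^2<\infty$, so Proposition 3.1 gives the first claim.

Let $c_a=\int_0^\infty(1+x^a)^{-1}dx$. Integration by parts gives $\int_0^\infty\log(1+x^{-a})\,dx=ac_a$. Comparing monotone sums with integrals yields
$$N(u)\sim c_au^{1/a},\qquad \ell(u)\sim ac_au^{1/a}$$
as $u\to\infty$ with $u^{1/a}=o(d)$. For bounded $u$, we have $\ell(u)=\Theta(u)$.

Choose $t_\pm$ with $(1\pm\varepsilon)N(t_\pm)=\tau^2$. Then $t_\pm=\Theta(\tau^{2a})$. At these values,
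$$L_B=\Theta\big(\min\{t_\pm,\ B^{1-1/a}t_\pm^{1/a}\}\big),\qquad L_1\sim\frac{a\tau^2}{1\pm\varepsilon}.$$
Theorem 4.2(a) gives the rate. Part (b) with $B=1$, followed by $\varepsilon\to0$, gives the constant. ∎

### A.6 Proof of Theorem 4.4

Rescale the gradient as $G=T^{-1/2}\sum_ig_i$. This does not change $\psi$.

*Step 1: a conditional central limit theorem.* Fix an interval of length $\gamma_jT$. We claim that under the anchor, its contribution to $G$ converges to $\mathcal N(\gamma_jb,\gamma_jF)$. The convergence holds conditionally on all tokens outside the interval, uniformly in their values.

The $k$-token windows form a finite Markov chain whose $k$-step transition probabilities are bounded below uniformly in $T$. It therefore mixes geometrically, and its empirical window frequencies converge to the reference stationary law.

By Taylor expansion, $\mathbb E[g_i\mid\text{past}]=T^{-1/2}(b(w_i)+o(1))$, where $w_i$ is the current window and $b(\cdot)$ has stationary mean $b$. The conditional covariances average to $F$, and the increments are bounded. The martingale central limit theorem [15] gives the claimed limit conditionally on the past.

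Conditioning on the future amounts to fixing the next $k$ tokens, an event whose probability is bounded below. Deleting the last $\lceil T^{1/4}\rceil$ summands changes the normalized sum by $o(1)$. By mixing, the remaining sum is asymptotically independent of that event. There are finitely many boundary conditions, so the convergence is uniform.

*Step 2: weight edits and passage reweighting.* Add $\delta/\sqrt T$ to the anchor's watermarked block. The same argument gives $G\Rightarrow\mathcal N(b+F\delta,F)$. Summing the Taylor expansions of the per-token divergences shows that the KL divergence tends to $F[\delta]/2$.

For finite $B$, let $f$ be the density of $\mathcal N(F\theta_\xi/B,\Sigma/B)$ relative to $\mathcal N(b/B,F/B)$. Given the past, draw each passage from the anchor reweighted by $f(G_j)$, omitting the passage's first $k$ scores from $G_j$. This generator has context $T/B$ once $T/B\ge k$.

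The function $\log f$ is quadratic with Hessian $-tI$, so $f$ and $f\log f$ are bounded and continuous. By Step 1, the conditional law of $G_j$ and the conditional KL divergence converge to their Gaussian values, uniformly in the past.

The boundary of the rejection cone is Lebesgue-null. Hence power converges for each key, and therefore on average, which gives part 1.

Per-key costs are bounded uniformly in large $T$ on $\{\|\xi\|\le\rho\}$. Use the anchor outside this ball and apply dominated convergence. Letting $\rho$ grow sufficiently slowly gives part 2.

*Step 3: the lower bound.* Use the intervals of Appendix A.3. For $T/B\ge k$, they are also conditionally independent under the anchor.

Define $X_j$ and $U$ from the normalized, whitened scores by subtracting $\gamma_jx_0$ and $(1-\gamma)x_0$. Omit from $U$ the first $k$ scores of each separating passage, so that $U$ is a function of $Z$. Then
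$$F^{-1/2}G=x_0+U+\sum_jX_j+O(T^{-1/2}).$$
Under the anchor, $U\Rightarrow U_\infty\sim\mathcal N(0,(1-\gamma)I)$ by Step 1.

Fix a good key and $\rho>0$. Let $\mathcal K_Z$ be the conditional KL divergence given $Z$. We claim that, uniformly over generators and values of $Z$,
$$\mathcal K_Z\ge\pi_\xi(E\mid Z)\,\Gamma(x_0+U)\,\mathbf 1\{\|U\|\le\rho\}-n\log2-o(1).\tag{10}$$

Suppose (10) fails by a fixed amount along a sequence. Then $\|U\|\le\rho$ and $\mathcal K_Z$ is bounded. The anchor's conditional laws of the $X_j$ are tight, so by data processing the generator's conditional laws are tight too.

Pass to a subsequence on which $U$ converges and the $X_j$ converge weakly to independent limits. By Step 1 and lower semicontinuity, $\liminf\mathcal K_Z$ is at least the quantity $\mathcal K$ in (5) for these limits. Since $\{x:H[x]\le0\}$ is closed, $\limsup\pi_\xi(E\mid Z)$ is at most the corresponding probability $p$. This contradicts (5) and proves (10).

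Now repeat the derivation of (6) with the truncated function in (10). The function $e^{-\Gamma}$ is bounded and continuous, so
$$\limsup_{T\to\infty}\mathbb E_q\,e^{-\Gamma(x_0+U)\mathbf 1\{\|U\|\le\rho\}}\le\mathbb Ee^{-\Gamma(x_0+U_\infty)}+\Pr(\|U_\infty\|\ge\rho).$$
Letting $\rho\to\infty$ gives (7) up to $o(1)$ for each good key.

The shortfall in (7) is always at most $L(t;n,\gamma)$. Dominated convergence therefore permits the averaging in Step 5 of Appendix A.3, which gives part 3. ∎

## B Limitations and Future Directions

**Theoretical scope.** Theorem 4.4 fixes the model before sending $T$ to infinity, and it gives no rate. We report no experiments and do not claim that our mechanism explains the gains measured in [1] on 200-token texts. The reward-free ablation there, which uses cross-entropy training rather than our proximal step, did not match MarkTune. For sliding windows of intermediate length, the factor of two in Theorem 4.2(c) remains open.

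**Choice of cost.** Our cost is the reverse-KL regularizer of [1]. In the Gaussian model it equals excess cross-entropy for weight edits. For arbitrary generators, cross-entropy is a much weaker constraint: mixing any distribution into $q$ with weight $1-\beta$ raises it by at most $\log(1/\beta)$.

**Choice of detector.** The lower bounds concern the detector of [1, 2]. If $F$ is known and the detector may be changed, whitening the gradient reduces the problem to $F=I$. With $h=0$ and $\tau^2=o(d)$, all context lengths then have the same leading cost. How much of this benefit a prompt-agnostic detector can retain when $F$ varies with the prompt is an open question.
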